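# A Short Proof of Near-Minimaxity for Wavelet Decomposition Estimators in Homogeneous Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Abramovich and Silverman studied the estimation of a periodic function $f$ from noisy observations of $Kf$, where $K$ is a homogeneous operator of index $\alpha>0$ whose vaguelettes form a Riesz basis. Working in a Gaussian sequence model, they showed that soft thresholding at $\{2(1+2\alpha)\log n\}^{1/2}$ standard deviations brings both the wavelet–vaguelette and the vaguelette–wavelet estimators within a factor $O(\log n)$ of the minimax risk, over a range of Besov balls.

We give a shorter proof, in the same model, in which no rate of convergence is calculated or quoted. Two inequalities, each proved in a few lines, compare the risk directly with the minimax risk. The proof covers $B^s_{p,q}$ for $p,q\ge1$ and $\max(0,1/p-1/2,1/p-\alpha)<s<\tau$, where $\tau$ is determined by the regularity of the wavelets. This contains the original range. A separate argument extends the result to equally spaced samples, when the coefficients are computed from a suitable interpolant.

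*Some key words:* Assouad's method; Besov space; Near-minimax estimation; Soft thresholding; Unconditional basis; Vaguelettes.

## 1 Introduction

Suppose that a function $f$ is to be estimated from observations of $Kf$ in Gaussian noise, where $K$ is a smoothing operator such as integration. The wavelet–vaguelette decomposition of Donoho (1995a) thresholds estimates of the wavelet coefficients of $f$. The vaguelette–wavelet decomposition of Abramovich & Silverman (1998) thresholds those of $Kf$ and then inverts $K$. Theorem 1 of the latter paper states that, for homogeneous $K$ and a suitably enlarged universal threshold, both estimators are minimax up to a factor of order $\log n$ over many periodic Besov balls at once.

The original proof compares two rates. It bounds the risk by the oracle inequality of Donoho & Johnstone (1994), maximizes the bound over a Besov ball by extending calculations of Johnstone & Silverman (1997), and matches the answer with the minimax rate found by Donoho (1995a). The theorem, however, concerns only the ratio of the two risks. We bound that ratio without finding either of them. If the coefficients of $f$ are clipped at the noise level and given random signs, no estimator can recover the signs reliably. The energy of the clipped coefficients is therefore, up to a constant, an unavoidable error. Thresholding loses at most a logarithmic multiple of the same energy, apart from a term of order $1/n$.

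This strategy has a history. For direct observations, the comparison of thresholding with the hardest rectangle in an unconditional basis is due to Donoho (1993, 1995b) and Donoho et al. (1995), who built on Donoho, Liu & MacGibbon (1990). The closest work on inverse problems is that of Kalifa & Mallat (2003), who treat finite signals in an orthonormal basis that nearly diagonalizes the noise covariance. Neykov (2026) uses a related clipped energy for direct estimation over symmetric norm balls. Johnstone (1999) removes the logarithmic factor by a different estimator, with thresholds chosen from the data.

Our contribution is to reduce the comparison to two elementary inequalities and to show that these prove the whole theorem. In particular, they control the levels that the estimator discards and the noise that exceeds the threshold, both of which the original proof measures against the explicit rate. Neither orthogonality nor independence is used, so one argument serves both estimators. No risk bound or minimax theorem is quoted.

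Section 2 puts the two estimators in a common form. Section 3 states and proves the theorem. Section 4, which is not needed for that proof, deals with sampled data, and Section 5 concludes.

## 2 The two wavelet decompositions

### 2.1 Notation and assumptions

Functions are real, with period 1 and mean zero. The coefficient arrays of Abramovich & Silverman likewise have no constant term. We write $\|\cdot\|$ for the $L_2$ norm and $R(\hat f,f)=E\|\hat f-f\|^2$ for the risk. The index $i$ stands for a pair $(j,k)$ with $j\ge0$ and $0\le k<2^j$, and $n=2^J$ with $J\ge1$. Constants implied by $\lesssim$ and $\asymp$ may depend on the operator, the wavelets, the noise level $\sigma$ and the Besov ball, but never on $n$, $i$ or $f$.

The operator $K$ is homogeneous of index $\alpha>0$. In the periodic setting, it multiplies the Fourier coefficient at frequency $l>0$ by a fixed nonzero multiple of $l^{-\alpha}$. Like the original proof, we use the standard lifting property (Schmeisser & Triebel, 1987, Chapter 3): for $s\ge0$ and $1\le p,q\le\infty$,

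$$K:B^s_{p,q}\longrightarrow B^{s+\alpha}_{p,q}\quad\text{is an isomorphism.}\tag{1}$$

The observations are

$$Y(u)=\langle Kf,u\rangle+\sigma n^{-1/2}W(u),\qquad u\in L_2,\tag{2}$$

where $W$ is standard Gaussian white noise and $\sigma>0$ is known. Taking coordinates in (2) gives the sequence model in which Abramovich & Silverman prove their theorem.

### 2.2 A common form for the estimators

Let $(\psi_i)$ be a periodic orthonormal wavelet basis. Both methods expand $f=\sum_i\theta_ie_i$, where

$$e_i=\psi_i\quad\text{(wavelet–vaguelette)},\qquad e_i=2^{-\alpha j}K^{-1}\psi_i\quad\text{(vaguelette–wavelet)}.$$

Put $w_i=2^{\alpha j}Ke_i$. In each case one of the systems $(e_i)$ and $(w_i)$ is the wavelet basis and the other consists of vaguelettes. The standing assumption of both methods, condition (4) of Abramovich & Silverman, is that the vaguelettes form a Riesz basis. Thus

$$\Big\|\sum_i c_ie_i\Big\|^2\asymp\sum_i c_i^2\asymp\Big\|\sum_i c_iw_i\Big\|^2.\tag{3}$$

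The basis $(w_i^*)$ dual to $(w_i)$ is then also a Riesz basis, so $\|w_i^*\|\asymp1$. With $u_i=2^{\alpha j}w_i^*$, the empirical coefficients are

$$X_i=Y(u_i)\sim N(\theta_i,\sigma_i^2),\qquad \sigma_i=\sigma n^{-1/2}\|u_i\|\asymp n^{-1/2}2^{\alpha j}.\tag{4}$$

Writing $\delta_t(x)=\operatorname{sign}(x)(|x|-t)_+$, either estimator is

$$\hat f=\sum_{i:\,j<J}\delta_{L\sigma_i}(X_i)\,e_i,\qquad L=\{2(1+2\alpha)\log n\}^{1/2}.\tag{5}$$

Equivalently, the threshold $\lambda=\sigma L$ is applied to coefficients rescaled to have variance $\sigma^2$. Note that $L>1$.

### 2.3 Besov norms

Let the wavelets have regularity $\tau$ for the wavelet–vaguelette method and $\tau+\alpha$ for the vaguelette–wavelet method. For $0<s<\tau$ and $1\le p,q\le\infty$, put $s'=s+1/2-1/p$. Then

$$\|f\|_{B^s_{p,q}}\asymp\Big\|\big(2^{js'}\|(\theta_{jk})_k\|_{\ell_p}\big)_{j\ge0}\Big\|_{\ell_q}.\tag{6}$$

For the first method this is the wavelet characterization of Besov spaces (Meyer, 1992). For the second, apply that characterization with smoothness $s+\alpha$ to $Kf=\sum_i2^{-\alpha j}\theta_i\psi_i$, and use (1).

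## 3 Theoretical results

### 3.1 Near-minimaxity of the universal threshold

Let $\mathcal F=B^s_{p,q}(C_0)$ be the ball of radius $C_0$, and let

$$R_n^*=\inf_{\tilde f}\sup_{f\in\mathcal F}R(\tilde f,f),$$

where $\tilde f$ ranges over all estimators based on (2). Restricting attention to estimators based on the $X_i$ with $j<J$ could only increase $R_n^*$, so the theorem below also holds with that definition. Set

$$s_1=\max(0,\ 1/p-1/2,\ 1/p-\alpha).\tag{7}$$

For $s>s_1$, the first two terms ensure that $\mathcal F\subset L_2$.

**Theorem 1** *In the periodic model (2), let $K$ be homogeneous of index $\alpha>0$ and assume the Riesz condition (3). Let $\hat f$ be the estimator (5), constructed either by wavelet–vaguelette decomposition with wavelets of regularity $\tau$ or by vaguelette–wavelet decomposition with wavelets of regularity $\tau+\alpha$. For all $1\le p,q\le\infty$, $C_0>0$ and $s_1<s<\tau$, there is a constant $C$ such that*

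$$\sup_{f\in B^s_{p,q}(C_0)}R(\hat f,f)\le C(\log n)R_n^*\qquad\text{for all }n=2^J\ge2.$$

The estimator does not depend on $s$, $p$, $q$ or $C_0$, so it is near-minimax over all these balls simultaneously. Abramovich & Silverman require $s_0<s<\tau$, where $s_0=1/p+\max\{0,(2-p)\alpha/p-1/2\}$. Since $s_1\le1/p\le s_0$, Theorem 1 contains their result.

### 3.2 Proof

Both risks will be compared with the energy of the clipped coefficients, summed over all levels:

$$S(f)=\sum_i\min(\theta_i^2,\sigma_i^2).$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

#### 3.2.1 The risk of one coefficient

The value $\delta_t(x)$ is the point of $[x-t,x+t]$ nearest to zero. If this interval contains $\theta$, then $\delta_t(x)$ lies between $0$ and $\theta$, and within $2t$ of $\theta$. A general $x$ can be brought to this case by moving it a distance $(|x-\theta|-t)_+$. As $\delta_t$ is 1-Lipschitz,

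$$|\delta_t(x)-\theta|\le\min(|\theta|,2t)+(|x-\theta|-t)_+.$$

For standard normal $Z$, the bound $\phi(L+x)\le e^{-L^2/2}\phi(x)$ for $x\ge0$ gives

$$E(|Z|-L)_+^2=2\int_0^\infty x^2\phi(L+x)\,dx\le e^{-L^2/2}=n^{-1-2\alpha}.$$

Taking $x=X_i$, $\theta=\theta_i$ and $t=L\sigma_i$, we obtain

$$E\{\delta_{L\sigma_i}(X_i)-\theta_i\}^2\le8L^2\min(\theta_i^2,\sigma_i^2)+2n^{-1-2\alpha}\sigma_i^2.\tag{8}$$

#### 3.2.2 The error that no estimator can avoid

We show that

$$S(f)\lesssim R_n^*\qquad\text{for every }f\in\mathcal F.\tag{9}$$

Fix a finite set $I$ of indices. Put $a_i=c\min(|\theta_i|,\sigma_i)$ and $f_\varepsilon=\sum_{i\in I}\varepsilon_ia_ie_i$, where the $\varepsilon_i$ are independent fair signs. For a sufficiently small constant $c>0$, independent of $I$, $f$ and $n$,

$$f_\varepsilon\in\mathcal F\quad\text{and}\quad\|a_iKe_i\|\le\sigma n^{-1/2}.\tag{10}$$

The first assertion holds because the right side of (6) is a nondecreasing function of the $|\theta_i|$. The second follows from (4) and $\|Ke_i\|\asymp2^{-\alpha j}$.

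Let the data be generated by $f_\varepsilon$. Given all the signs except $\varepsilon_i$, the two possible means of $Y$ are at most two noise standard deviations apart, by (10). The best guess of $\varepsilon_i$ is the likelihood ratio test, which errs with probability at least $\Phi(-1)$.

Now let $\tilde f=\sum_iT_ie_i$ be any estimator, and guess $\varepsilon_i$ by the sign of $T_i$, breaking ties arbitrarily. A wrong guess implies $|T_i-\varepsilon_ia_i|\ge a_i$. Averaging over the signs and the noise, and using (3),

$$\sup_{g\in\mathcal F}R(\tilde f,g)\ge E\|\tilde f-f_\varepsilon\|^2\gtrsim\sum_{i\in I}E(T_i-\varepsilon_ia_i)^2\ge\Phi(-1)\sum_{i\in I}a_i^2.$$

Since $\tilde f$ and $I$ are arbitrary, (9) follows.

#### 3.2.3 Comparing the two risks

Let $f\in\mathcal F$. From (6) and $s>1/p-\alpha$,

$$|\theta_i|\lesssim2^{-js'}\le2^{-j/2}2^{\alpha j}.\tag{11}$$

On the discarded levels $2^j\ge n$, so $|\theta_i|\lesssim\sigma_i$ and the squared error there is $\theta_i^2\lesssim\min(\theta_i^2,\sigma_i^2)$. Fewer than $n$ coefficients remain, and each has $\sigma_i^2\lesssim n^{2\alpha-1}$. Hence (3) and (8) give

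$$R(\hat f,f)\lesssim(\log n)S(f)+n^{-1}.\tag{12}$$

By (9), $S(f)\lesssim R_n^*$. Applying (9) to a fixed nonzero multiple of $e_{00}$ in $\mathcal F$ also gives $n^{-1}\lesssim R_n^*$. Theorem 1 follows. $\square$

### 3.3 Comparative remarks

Inequality (8) is a version of the bound of Donoho & Johnstone (1994), with larger constants. Its proof adds a Lipschitz step to the observation of Donoho (1995b) that soft thresholding shrinks the true coefficient whenever the noise is below the threshold. Section 3.2.2 is the method of Assouad (1983). It takes the place of the minimax theory for rectangles, and conditioning on the other signs removes the need to study the covariance of the $X_i$.

The main calculation of the original proof has no counterpart here. We do not maximize over an $\ell_p$ ball at each level, locate a critical level, sum geometric series, or separate $p<2$ from $p\ge2$. The second term of $s_0$ is there to make one of those series converge, which explains why it is not needed. For the estimation of a derivative with $p=1$, for example, the condition $s>3/2$ becomes $s>1/2$.

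The rate itself is not part of the theorem, but for $s>s_0$ the customary calculation recovers it from (12). By Hölder's inequality we may take $p\le2$. Put

$$r=\frac{s}{s+\alpha+1/2},\qquad N=n^{1/(2s+2\alpha+1)},\qquad \eta=ps'-(2-p)\alpha>0.$$

Each term of $S(f)$ is at most $\sigma_i^2$ and at most $|\theta_i|^p\sigma_i^{2-p}$. Level $j$ therefore contributes at most a constant multiple of $n^{-r}\min\{(2^j/N)^{1+2\alpha},(2^j/N)^{-\eta}\}$. Summing over $j$ gives $R(\hat f,f)\lesssim n^{-r}\log n$.

## 4 Sampled data

### 4.1 Coefficients from an interpolant

Abramovich & Silverman adopt the sequence model as an idealization of the observations

$$y_m=(Kf)(m/n)+\sigma z_m,\qquad m=1,\dots,n,\tag{13}$$

where the $z_m$ are independent standard normal variables. Their proof does not examine the discretization error; for direct observations this is done by Donoho & Johnstone (1999). We show that this error, too, can be compared with the minimax risk without being evaluated. The use of an interpolant follows Donoho (1995b), and the lower bound by a function that vanishes on the grid is a standard device of optimal recovery.

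Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1/4,1/4]$, supported in $[-3/4,3/4]$, and satisfying $\sum_{l\in\mathbb Z}\chi(x+l)=1$. With $\omega_l(t)=\exp(2\pi\sqrt{-1}\,lt)$ and $\hat y_l=n^{-1}\sum_my_m\omega_{-l}(m/n)$, define

$$(Qy)(t)=\hat y_0\cos(2\pi nt)+\sum_{l\ne0}\chi(l/n)\,\hat y_l\,\omega_l(t).$$

The cosine replaces the constant term so that $Qy$ has mean zero. Discrete Fourier inversion and Parseval's identity give

$$(Qy)(m/n)=y_m,\qquad\|Qy\|^2\le n^{-1}\sum_my_m^2.\tag{14}$$

For a continuous function $g$, we write $Qg$ for the result of applying $Q$ to its samples.

**Theorem 2** *Keep the assumptions of Theorem 1 on the operator, the wavelets and the Besov ball. Let the data be (13), and use $X_i=\langle Qy,u_i\rangle$ in (5), with the same thresholds $L\sigma_i$. Then $\sup_{f\in\mathcal F}R(\hat f,f)\lesssim(\log n)R_n^\dagger$, where $R_n^\dagger$ is the minimax risk over $\mathcal F$ for the data (13).*

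We make no claim for other discretizations, such as applying the pyramid algorithm to the raw samples.

### 4.2 Proof

#### 4.2.1 Stability of the interpolant

Put $\gamma=s+\alpha>1/p$ and write $\|\cdot\|_B$ for the norm of $B^\gamma_{p,q}$. We first check that

$$\|Qg\|_B\lesssim\|g\|_B.\tag{15}$$

Take a smooth Littlewood–Paley decomposition $g=\sum_jg_j$ (Schmeisser & Triebel, 1987, Chapter 3). Each $g_j$ is a trigonometric polynomial of mean zero and degree at most $2^j$, with $\|g_j\|_{L_p}\lesssim2^{-j\gamma}\|g\|_B$. The partial sums have Besov norm $\lesssim\|g\|_B$, and they converge uniformly because $\gamma>1/p$.

The operator $Q$ fixes the terms with $2^j\le n/4$. For the other terms, with the usual reading when $p=\infty$,

$$\|Qg_j\|_{L_p}\lesssim\Big\{n^{-1}\sum_m|g_j(m/n)|^p\Big\}^{1/p}\lesssim(2^j/n)^{1/p}\|g_j\|_{L_p}.$$

For the first inequality, write $(Qy)(t)=\sum_my_m\Lambda(t-m/n)+\hat y_0\{\cos(2\pi nt)-1\}$, where $\Lambda=n^{-1}\sum_l\chi(l/n)\omega_l$. Poisson summation gives $|\Lambda(t)|\lesssim(1+n|t|)^{-2}$ for $|t|\le1/2$. This proves the inequality for $p=1$ and $p=\infty$, and hence for all $p$.

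For the second, enlarge the grid to $M=2^{j+2}$ points. The fundamental theorem of calculus on each cell, followed by Bernstein's inequality, gives

$$\Big\{M^{-1}\sum_{m=1}^M|g_j(m/M)|^p\Big\}^{1/p}\le\|g_j\|_{L_p}+M^{-1}\|g_j'\|_{L_p}\lesssim\|g_j\|_{L_p}.$$

Since $Qg_j$ has degree at most $n$, it follows that

$$\|Qg_j\|_B\lesssim n^\gamma\|Qg_j\|_{L_p}\lesssim(2^j/n)^{1/p-\gamma}\|g\|_B.$$

Summing over $2^j>n/4$ proves (15).

#### 4.2.2 Comparing the risks

Inequality (9) remains true with $R_n^\dagger$ in place of $R_n^*$. To see this, keep the same $a_i$, but build $f_\varepsilon$ from $e_i'=2^{-\alpha j}K^{-1}\psi_i'$, where the $\psi_i'$ are periodized compactly supported wavelets of regularity at least $\tau+\alpha$ (Daubechies, 1992). By (1) and the wavelet characterization, $(e_i')$ is a Riesz basis satisfying (6). Compact support gives $\sum_m\psi_i'(m/n)^2\lesssim n+2^j$, so by (4) and (11),

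$$\sum_m\{a_i(Ke_i')(m/n)\}^2\lesssim a_i^2\,2^{-2\alpha j}(n+2^j)\lesssim c^2.$$

For small $c$ the left side is at most $\sigma^2$. This replaces the second part of (10), and the rest of Section 3.2.2 applies in the basis $(e_i')$. As before, it follows that $n^{-1}\lesssim R_n^\dagger$.

Now let $f\in\mathcal F$ and put $f_n=K^{-1}QKf$. By (1) and (15), $f_n/D\in\mathcal F$ for a constant $D\ge1$. Hence $S(f_n)\le D^2S(f_n/D)\lesssim R_n^\dagger$. Each $X_i$ is normal, its mean is the $i$th coefficient of $f_n$, and its variance is at most $\sigma_i^2$ by (14). A smaller variance does not affect the proof of (8), so (12) gives

$$E\|\hat f-f_n\|^2\lesssim(\log n)S(f_n)+n^{-1}\lesssim(\log n)R_n^\dagger.$$

Finally, put $h=(f-f_n)/(1+D)$. Both $h$ and $-h$ belong to $\mathcal F$, and they give the same distribution of the data because $Kh$ vanishes on the grid. Every estimator satisfies $\|\tilde f-h\|^2+\|\tilde f+h\|^2\ge2\|h\|^2$, so $\|h\|^2\le R_n^\dagger$. Thus $\|f-f_n\|^2\lesssim R_n^\dagger$, and the triangle inequality proves Theorem 2. $\square$

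## 5 Conclusions

For homogeneous operators satisfying the Riesz condition, the near-minimaxity of both wavelet decomposition estimators in the periodic sequence model rests on three features of a Besov ball. Up to a constant, it is preserved when coefficients are shrunk or their signs are changed. Its coefficients on the discarded levels are at most a constant multiple of the noise level. It also contains a nonzero multiple of $e_{00}$. The proof of Theorem 1 applies to any class in $L_2$ with these features, whether or not its minimax rate is known.

## References

[1] Abramovich, F. & Silverman, B.W. (1998). Wavelet decomposition approaches to statistical inverse problems. *Biometrika* **85**, 115–129. Numbering refers to the version of 17 October 1996.

[2] Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Sér. I* **296**, 1021–1024.

[3] Daubechies, I. (1992). *Ten Lectures on Wavelets.* Philadelphia: SIAM.

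[4] Donoho, D.L. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harm. Anal.* **1**, 100–115.

[5] Donoho, D.L. (1995a). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harm. Anal.* **2**, 101–126.

[6] Donoho, D.L. (1995b). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41**, 613–627.

[7] Donoho, D.L. & Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[8] Donoho, D.L. & Johnstone, I.M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statist. Sinica* **9**, 1–32.

[9] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. & Picard, D. (1995). Wavelet shrinkage: asymptopia? (with discussion). *J. Roy. Statist. Soc.* B **57**, 301–369.

[10] Donoho, D.L., Liu, R.C. & MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416–1437.

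[11] Johnstone, I.M. (1999). Wavelet shrinkage for correlated data and inverse problems: adaptivity results. *Statist. Sinica* **9**, 51–83.

[12] Johnstone, I.M. & Silverman, B.W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc.* B **59**, 319–351.

[13] Kalifa, J. & Mallat, S. (2003). Thresholding estimators for linear inverse problems and deconvolutions. *Ann. Statist.* **31**, 58–109.

[14] Meyer, Y. (1992). *Wavelets and Operators.* Cambridge: Cambridge University Press.

[15] Neykov, M. (2026). Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.

[16] Schmeisser, H.-J. & Triebel, H. (1987). *Topics in Fourier Analysis and Function Spaces.* Chichester: Wiley.
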